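# How the penalty parameter limits acceleration in stochastic ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study accelerated stochastic ADMM for convex problems with an $L$-smooth loss, a domain of radius $R$, and constraints $Ax+By=b$. Azadi & Sra (2014) bounded the smooth part of the error after $T$ steps by $O(LR^2/T^2)$, using a constant penalty $\beta$ and an assumed bound on the dual iterates. We determine what remains without that assumption. The methods we consider use the standard multiplier update, arbitrary stepsizes, and gradient queries and outputs in the convex hull of the iterates. We show: (i) with a constant penalty, the best worst-case smooth part is of order $LR^2/T^2+\min\{L,\,L^{2/3}(\beta\|A\|^2)^{1/3}\}R^2/T$, so uniformly over $A$ momentum gains nothing; (ii) with exact gradients and unrestricted $A$, a predetermined penalty sequence is optimal at every $T$ only if its partial sums match, up to constants, those of a linear warm-up followed by a plateau. For nondecreasing sequences this condition is also sufficient.

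## 1. Introduction

This paper concerns linearly constrained stochastic programs

$$\min\ f(x)+h(y)\quad\text{s.t.}\quad Ax+By=b,\quad x\in\mathcal X,\ y\in\mathcal Y. \tag{1}$$

Here $f(x)=\mathbb E[F(x,\xi)]$ is a smooth convex loss, $h$ is convex, and $\mathcal X,\mathcal Y$ are compact and convex. The alternating direction method of multipliers (ADMM) suits (1) because it handles the two blocks separately (Boyd et al., 2011). Its stochastic version, SADMM, replaces $f$ by a sampled linearization (Ouyang et al., 2013; Suzuki, 2013).

Azadi & Sra (2014) added momentum to SADMM and kept the penalty $\beta$ constant. Their Corollary 6 bounds the expected error after $T$ steps by

$$O\Big(\frac{LR^2}{T^2}+\frac{\beta D^2}{T}+\frac{\bar\rho^{\,2}}{\beta T}+\frac{\sigma R}{\sqrt T}\Big). \tag{2}$$

The constants $R$ and $D$ measure the sizes of $\mathcal X$ and $B\mathcal Y$, and $\sigma$ is the noise level. The constant $\bar\rho$ is an assumed bound on *all dual iterates*. The authors suspected that such an assumption is the price of their faster rate.

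Since $\bar\rho$ depends on the run, it may itself depend on $L$. Thus (2) leaves open whether the smooth part has been accelerated in terms of the problem data. We show that in the worst case it has not, and we identify the penalty sequences that do achieve acceleration.

**Contributions.** All results concern Alg. 1 below, which allows arbitrary stepsizes and any momentum that stays in the convex hull of the iterates.

- **A tight smooth part for constant penalties** (Thm. 3). If $\|A\|\le a$, it is of order
$$\frac{LR^2}{T^2}+\frac{\min\{L,\ L^{2/3}(\beta a^2)^{1/3}\}\,R^2}{T}.$$
The lower bound holds with exact gradients, a feasible start and an optimal initial multiplier. In particular, $\bar\rho$ in (2) cannot be replaced by a bound on an optimal multiplier.
- **A lower bound for every predetermined penalty sequence** (Thm. 6). With exact gradients and unrestricted $A$, it is tight for $\beta_k=\beta k^\theta$, $0\le\theta<1$. If one sequence must serve all $L$ and $T$, the exponents of the smooth and augmented Lagrangian parts add up to at most 2 (Cor. 9).
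- **A description of the optimal sequences** (Thm. 10). In the same setting, optimality at every $T$ forces a linear warm-up of determined length, in the sense of partial sums. Among nondecreasing sequences this is also sufficient.

These are limits of a family of algorithms, not oracle lower bounds. As usual, the hard instances depend on $T$.

## 2. Background

Given a stochastic gradient $g_k$, a penalty $\beta_k>0$ and a stepsize $\eta_k>0$, SADMM works with the linearized augmented Lagrangian

$$\hat L_k(x,y,\lambda)=\langle g_k,x\rangle+h(y)-\langle\lambda,Ax+By-b\rangle+\tfrac{\beta_k}{2}\|Ax+By-b\|^2+\tfrac1{2\eta_k}\|x-z_{k-1}\|^2 .$$

All norms are Euclidean, and $\|A\|$ is the operator norm.

> **Algorithm 1: SADMM with arbitrary momentum**
>
> Input: penalties $(\beta_k)$; starting points $z_0\in\mathcal X$, $y_0\in\mathcal Y$, $\lambda_0=0$.
>
> For $k=1,\dots,T$:
> 1. Choose $p_k\in\operatorname{conv}\{z_0,\dots,z_{k-1}\}$ and $\eta_k>0$. Obtain $g_k$ with mean $\nabla f(p_k)$.
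> 2. $z_k\leftarrow\operatorname{argmin}_{x\in\mathcal X}\hat L_k(x,y_{k-1},\lambda_{k-1})$
> 3. $y_k\leftarrow\operatorname{argmin}_{y\in\mathcal Y}\hat L_k(z_k,y,\lambda_{k-1})$
> 4. $\lambda_k\leftarrow\lambda_{k-1}-\beta_k(Az_k+By_k-b)$
>
> Output any $\bar x\in\operatorname{conv}\{z_0,\dots,z_T\}$ and $\bar y\in\operatorname{conv}\{y_0,\dots,y_T\}$.

The choice $p_k=z_{k-1}$ gives ordinary SADMM. Algorithm 3 of Azadi & Sra (2014), in the case $\theta_k=1$ that they analyze, is also covered.[^1]

[^1]: Their stepsize is $\eta_k/\gamma_k$ in their notation. Their value $\gamma_0=2$ is harmless, because their first query is $z_0$ and $\gamma_1=1$.

Varying parameters are known to be *sufficient* for acceleration. Ouyang et al. (2015) use horizon-dependent parameters in their accelerated linearized ADMM when the dual domain is unbounded. Xu (2017) accelerates the linearized augmented Lagrangian method with linearly growing penalties. Driggs et al. (2024) accelerate the Condat–Vũ method with dual steps that rise and then level off. Our upper bounds use the technique of these papers and of Lan (2012).

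Known lower bounds do not say whether such schedules are *necessary*. Oracle bounds give $\Omega(1/T)$ for the constraint part (Woodworth & Srebro, 2016; Li & Lin, 2019; Ouyang & Xu, 2021), but they treat all penalty sequences alike. The algorithm-specific examples of Tang & Zhang (2015), Zamani et al. (2024) and Chen et al. (2026) concern ADMM without momentum.

Our constructions borrow two devices. One is the smoothed maximum of affine functions, as in Guzmán & Nemirovski (2015). The other is a chain whose links alternate between two oracles, as in Woodworth & Srebro (2016). We use them to drive the multiplier away from its optimal value, and then turn that displacement into a lasting objective error.

## 3. Worst-case rates for SADMM

We make the following assumptions, with $L,R,\rho>0$ and $D,\sigma\ge0$.

1. The function $f$ is convex with $L$-Lipschitz gradient, and $h$ is closed, convex and finite on $\mathcal Y$. Given the past, $g_k$ is unbiased with variance at most $\sigma^2$.
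2. There is a solution $(x^*,y^*)$ with $\|x-x^*\|\le R$ on $\mathcal X$ and $\|B(y-y^*)\|\le D$ on $\mathcal Y$.
3. There is an optimal multiplier with $\|\lambda^*\|\le\rho/2$. That is, $(x^*,y^*)$ minimizes $f(x)+h(y)-\langle\lambda^*,Ax+By-b\rangle$ over $\mathcal X\times\mathcal Y$.

Nothing is assumed about the dual iterates. We use the error measure

$$\mathcal E=f(\bar x)+h(\bar y)-f(x^*)-h(y^*)+\rho\|A\bar x+B\bar y-b\|,$$

and we write $S_k=\beta_1+\dots+\beta_k$.

An *instance* includes its starting points. A *run* is any sequence of choices of $p_k$, $\eta_k$ and the output. Our lower bounds use exact gradients, so they apply for every $\sigma\ge0$. Each hard instance defeats all runs at once.

For given penalties, $\mathcal R_T$ denotes the smallest worst-case error attainable with exact gradients by a rule for making these choices. The rule may depend on $T$, the parameters and the history. The worst case is over instances of all dimensions, with $A$ unrestricted unless we say otherwise. Proofs for this section are in the supplement.

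### 3.1. SADMM with a constant penalty

The key lemma holds for arbitrary penalties. It says that the error $LR^2/j^2$, unavoidable at time $j$, can afterwards shrink only by the factor $S_j/S_T$.

**Lemma 1.** *Let $1\le j\le T$. There is an instance with $\mathcal X$ a box in $\mathbb R^{j+3}$, one linear constraint, $\mathcal Y=\{0\}$, $h=0$, $\lambda^*=0$ and $\|A\|^2\le L/(3j^2S_j)$, on which every run satisfies*

$$f(\bar x)-f(x^*)\ \ge\ 10^{-4}\,\frac{LR^2}{j^2}\cdot\frac{S_j}{S_T}.$$

*If the penalties are nondecreasing, the start can be taken feasible. If $j=T$, one may take $A=0$.*

For upper bounds we use weights $\omega_k>0$ with sums $\Omega_k=\omega_1+\dots+\omega_k$, and $\Omega_0=0$. Set

$$M_0=L\max_{k\le T}\frac{\omega_k^2}{\Omega_k},\qquad M=M_0+\frac{\sigma}{R}\Big(\sum_{k\le T}\omega_k^2\Big)^{1/2}.$$

The *$\omega$-rule* takes

$$\eta_k=\frac{\omega_k}{M},\qquad x_k=\frac1{\Omega_k}\sum_{i\le k}\omega_iz_i,\qquad p_k=\frac{\Omega_{k-1}x_{k-1}+\omega_kz_{k-1}}{\Omega_k},$$

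and outputs $\bar x=x_T$ and $\bar y=\Omega_T^{-1}\sum_k\omega_ky_k$.

**Lemma 2.** *If $\omega_k\beta_k$ is nondecreasing, the $\omega$-rule satisfies*

$$\Omega_T\,\mathbb E[\mathcal E]\le\frac{M_0R^2+\omega_T\beta_TD^2}{2}+\sigma R\Big(\sum_k\omega_k^2\Big)^{1/2}+\mathbb E\sup_{\|\lambda\|\le\rho}\sum_k\frac{\omega_k}{2\beta_k}\big(\|\lambda_{k-1}-\lambda\|^2-\|\lambda_k-\lambda\|^2\big).$$

The two lemmas determine the smooth part for a constant penalty.

**Theorem 3.** *Let $\beta_k\equiv\beta$, let $a\in(0,\infty]$, and put $\bar L=\min\{L,\ L^{2/3}(\beta a^2)^{1/3}\}$. Let $T\ge1$.*

*(a) There is an instance with $\|A\|\le a$, $\mathcal Y=\{0\}$, $\lambda^*=\lambda_0=0$ and a feasible start, on which every run satisfies*

$$f(\bar x)-f(x^*)\ge10^{-5}\Big(\frac{LR^2}{T^2}+\frac{\bar LR^2}{T}\Big).$$

*(b) There is an $\omega$-rule that, on every instance with $\|A\|\le a$, satisfies*

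$$\mathbb E[\mathcal E]\le\frac{2LR^2}{T^2}+\frac{4\bar LR^2+\beta D^2+8\rho^2/\beta}{T}+\frac{2\sigma R}{\sqrt T}.$$

The cube root has a simple interpretation. For $j$ steps, the loss can push the iterates off the constraint with a force of order $LR/j^2$. Meanwhile the multiplier grows to order $\beta jaR$ and pushes back with force $\beta ja^2R$. The forces balance at $j^3\approx L/(\beta a^2)$. The multiplier then drains slowly, holding a second coordinate at a suboptimal value until time $T$.

Theorem 3 does not contradict (2). It shows where the dependence on $L$ is hidden. For $j=1$, the proof of Lemma 1 gives a four-dimensional instance with $\lambda^*=0$ but $|\lambda_1|\ge R\sqrt{\beta L}/45$. There the term $\bar\rho^{\,2}/(\beta T)$ is at least a constant times $LR^2/T$.

Adapting the penalty within a fixed range does not help either. The proof of Lemma 1 needs only a lower bound on sums of $j$ consecutive penalties and an upper bound on $S_T$. So any adaptive choice of $\beta_k\in[\beta_-,\beta_+]$ has worst-case error at least $10^{-4}(\beta_-/\beta_+)LR^2/T$ when $A$ is unrestricted.

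### 3.2. SADMM with a varying penalty

Lemma 1 favors rapidly growing penalties. The next lemma shows their cost. It involves only partial sums, so inserting occasional tiny penalties does not avoid this cost.

**Lemma 4.** *Let $1\le m\le n\le T$ and $d>0$. There is an instance with $f=0$, $h$ linear and nonnegative on $\mathcal Y$, optimal value $0$, $\lambda^*=0$, $\|B(y-y^*)\|\le2d$ on $\mathcal Y$, and $\mathcal X$ of arbitrarily small diameter. In every run:*

*(a) $h(y_k)\ge S_md^2/(72n^2)$ for $k=0$ and for $m\le k\le n$;*

*(b) if $\bar y$ gives total weight at least $3/4$ to $y_0,\dots,y_n$, then $\|A\bar x+B\bar y-b\|\ge d/(12n)$.*

Small penalties, in turn, cannot build up the optimal multiplier in time.

**Lemma 5.** *For $a\in(0,\infty]$ there is an instance with $\|A\|\le a$ and $\mathcal Y=\{0\}$ on which every run has $\mathcal E\ge\min\{\rho aR/2,\ \rho^2/(8S_T)\}$.*

Combining these constructions gives the general result.

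**Theorem 6.** *For every positive sequence $(\beta_k)$ and every $T$, with $H_T=\sum_{k\le T}k/S_k$,*

$$\mathcal R_T\ge10^{-4}\max\Big\{\frac{LR^2}{S_T}\max_{j\le T}\frac{S_j}{j^2},\ \ \frac{D^2}{H_T},\ \ \frac{\rho^2}{S_T}\Big\}. \tag{3}$$

*Moreover, for $1\le m\le T$,*

$$\mathcal R_T\ge\min\Big\{\frac{\rho D}{34m},\ \frac{S_mD^2}{2304\,T^2}\Big\}. \tag{4}$$

*If $(\beta_k)$ is nondecreasing, the $\omega$-rule with $\omega_k=\beta_k$ satisfies*

$$\mathbb E[\mathcal E]\le\frac1{2S_T}\Big(LR^2\max_{k\le T}\frac{\beta_k^2}{S_k}+\beta_T^2D^2+\rho^2\Big)+\frac{\sigma R}{S_T}\Big(\sum_{k\le T}\beta_k^2\Big)^{1/2}. \tag{5}$$

For polynomial schedules we have $\tfrac12\beta k^{1+\theta}\le S_k\le\beta k^{1+\theta}$, so (3) and (5) match.

**Corollary 7.** *Let $\beta_k=\beta k^\theta$ with $0\le\theta<1$. Up to constants depending only on $\theta$,*

$$\mathcal R_T\asymp\frac{LR^2}{T^{1+\theta}}+\frac{\beta D^2}{T^{1-\theta}}+\frac{\rho^2}{\beta T^{1+\theta}}.$$

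## 4. Choosing the penalty

We now examine three ways of choosing the penalty. Gradients are exact throughout this section.

### 4.1. The best constant penalty

Tuning $\beta$, even with knowledge of $T$, does not remove the loss in Theorem 3.

**Corollary 8.** *Restrict to $\|A\|\le a<\infty$, and suppose $D\le aR$ and $K:=LR/(\rho a)\ge1$. Up to universal constants, the infimum of $\mathcal R_T$ over constant penalties is*

$$\frac{LR^2}{T^2}+\sqrt K\,\frac{\rho aR}{T}.$$

*Proof.* Put $\beta^\circ=\rho/(aR\sqrt K)$. At $\beta=\beta^\circ$ we have $\bar LR^2=\rho^2/\beta=\sqrt K\rho aR$ and $\beta D^2\le\rho aR$. Thus Theorem 3(b) gives the upper bound.

For $\beta\ge\beta^\circ$, the lower bound follows from Theorem 3(a), since $\bar L$ is nondecreasing in $\beta$. For $\beta<\beta^\circ$, Lemma 5 gives $\mathcal R_T\ge\frac18\rho aR\min\{1,\sqrt K/T\}$. If $T\ge\sqrt K$, this supplies the second term. If $T<\sqrt K$, the first term dominates. Theorem 3(a) supplies the first term in both cases. ∎

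The warm-up in §4.3, applied with $D=aR$, removes the factor $\sqrt K$.

### 4.2. One sequence for all losses

Bound (2) has the exponent pair $(2,1)$ with a penalty that does not depend on $L$. Without an assumption on the dual iterates, no penalty sequence has this property.

**Corollary 9.** *Fix $R,D,\rho>0$ and exponents $\theta_1,\theta_2>0$. There exist a positive sequence $(\beta_k)$ and a constant $C$ such that*

$$\mathcal R_T\le C\big(L\,T^{-\theta_1}+T^{-\theta_2}\big)\qquad\text{for all }L>0,\ T\ge1$$

*if and only if $\theta_2\le1$ and $\theta_1+\theta_2\le2$.*

*Proof.* Assume the bound, and let $c>0$ denote constants independent of $T$. Letting $L\to\infty$ in (3), with $j=1$, gives $S_T\ge cT^{\theta_1}$. Letting $L\to0$ gives $S_T\ge cT^{\theta_2}$ and $H_T\ge cT^{\theta_2}$.

With $\vartheta=\max\{\theta_1,\theta_2\}$, we therefore have $cT^{\theta_2}\le H_T=O(\sum_{k\le T}k^{1-\vartheta})$. This forces $\vartheta<2$ and $\theta_2\le2-\vartheta$, which are the stated conditions. Conversely, apply Corollary 7 with $\theta=\max\{0,\theta_1-1\}$. ∎

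The same argument shows that a smooth part $O(L/T^2)$ forces $H_T=O(\log T)$. The $L$-independent part of the bound is then $\Omega(1/\log T)$.

### 4.3. The optimal sequences

Now let the penalties depend on $L,R,D,\rho>0$, but not on $T$. Define

$$K=\frac{LR^2}{\rho D},\qquad\beta_k^\star=\frac\rho D\min\Big\{1,\frac kK\Big\},\qquad\varepsilon_T=\frac{\rho^2}{T\beta_T^\star}=\max\Big\{\frac{LR^2}{T^2},\frac{\rho D}{T}\Big\}.$$

Every sequence has $\mathcal R_T=\Omega(\varepsilon_T)$, by Lemma 1 with $j=T$ and Lemma 4(b) with $n=T$. The partial sums of $(\beta_k^\star)$ lie between $k\beta_k^\star/2$ and $k\beta_k^\star$. Hence (5) gives $\mathcal R_T\le4\varepsilon_T$ for this sequence. The next theorem shows that its partial sums are essentially the only optimal ones.

**Theorem 10.** *Let $(\beta_k)$ be any positive sequence. If $\mathcal R_T\le C\varepsilon_T$ for all $T$, then*

$$k\beta_k^\star/C'\ \le\ S_k\ \le\ C'k\beta_k^\star\qquad\text{for all }k, \tag{6}$$

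*where $C'$ depends only on $C$. Conversely, if $(\beta_k)$ is nondecreasing and satisfies (6), then $\mathcal R_T\le C\varepsilon_T$ for all $T$, where $C$ depends only on $C'$.*

*Proof.* Suppose $\mathcal R_T\le C\varepsilon_T$. Lemma 5 gives $S_k\ge k\beta_k^\star/(8C)$.

For $m\ge K$, apply (4) with $T=Nm$, where $N=\lfloor34C\rfloor+1$. Then $C\varepsilon_T=C\rho D/T<\rho D/(34m)$, so the second term in (4) is at most $C\rho D/T$. Thus $S_m\le2304\,CN\,m\beta_m^\star$.

For $j<K$, apply the first term of (3) with $T=\lceil K\rceil$. It gives

$$S_j\le10^4C\,\frac{j^2}{K}\cdot\frac{S_T}{T}.$$

The previous case bounds $S_T/T$ by $2304\,CN\rho/D$. This proves (6).

Conversely, monotonicity and (6) give $\beta_k\le S_{2k}/k\le4C'\beta_k^\star$. Therefore $\beta_TD\le4C'\rho$ and

$$LR^2\beta_k^2/S_k\le16C'^3LR^2\beta_k^\star/k\le16C'^3\rho^2.$$

Substituting these bounds into (5) finishes the proof. ∎

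## 5. Conclusions and future work

Within Alg. 1, the penalty sequence limits what momentum can achieve. A constant penalty leaves a smooth part of order $1/T$, with the coefficient found in Theorem 3. With exact gradients and unrestricted $A$, optimality at every horizon requires the warm-up profile (6).

Our hard instances allow the multiplier to move far from its optimal value. Some problems prevent this. For example, if $B=-I$, $h$ is Lipschitz and the constraint $\mathcal Y$ is inactive, the dual iterates are bounded by the Lipschitz constant. Our lower bounds make no claim about that subclass.

We leave the following questions open:

- Extend the lower bounds to dual steps that differ from the penalty, and to extrapolated multipliers.
- Determine $\mathcal R_T$ for irregular or non-monotone sequences, where we have no matching upper bound.
- Characterize the optimal horizon-free schedules when $\sigma>0$.

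## References

Azadi, S. and Sra, S. Towards an optimal stochastic alternating direction method of multipliers. In *ICML*, 2014.

Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3(1), 2011.

Chen, K., Sun, D., Yuan, Y., Zhang, G., and Zhao, X. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. *arXiv:2608.16610*, 2026.

Driggs, D., Ehrhardt, M. J., Schönlieb, C.-B., and Tang, J. Practical acceleration of the Condat–Vũ algorithm. *SIAM J. Imaging Sci.*, 17, 2024.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31(1), 2015.

Lan, G. An optimal method for stochastic composite optimization. *Math. Program.*, 133, 2012.

Li, H. and Lin, Z. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. *J. Sci. Comput.*, 79, 2019.

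Ouyang, H., He, N., Tran, L., and Gray, A. Stochastic alternating direction method of multipliers. In *ICML*, 2013.

Ouyang, Y. and Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185, 2021.

Ouyang, Y., Chen, Y., Lan, G., and Pasiliao, E. An accelerated linearized alternating direction method of multipliers. *SIAM J. Imaging Sci.*, 8(1), 2015.

Suzuki, T. Dual averaging and proximal gradient descent for online alternating direction multiplier method. In *ICML*, 2013.

Tang, D. and Zhang, T. On the duality gap convergence of ADMM methods. *arXiv:1508.03702*, 2015.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

Xu, Y. Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming. *SIAM J. Optim.*, 27(3), 2017.

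Zamani, M., Abbaszadehpeivasti, H., and de Klerk, E. The exact worst-case convergence rate of the alternating direction method of multipliers. *Math. Program.*, 2024.

## Supplement: proofs

Throughout, $\nu_k=-\lambda_k$, and $\Pi$ denotes Euclidean projection. When $\mathcal Y=\{0\}$, the optimality condition for line 2 of Alg. 1 with exact gradients reads

$$z_k=\Pi_{\mathcal X}\big(z_{k-1}-\eta_k(\nabla f(p_k)+A^{\mathsf T}\nu_k)\big). \tag{7}$$

### A. Proof of Lemma 1

**The instance.** Put

$$r=\frac R6,\quad G=\frac{Lr}{7j^2},\quad\delta=\frac{Gr}{j},\quad\alpha=\sqrt{\frac{2G}{rS_j}},\quad\alpha'=\frac{\alpha S_j}{8S_T},\quad\bar\nu=\frac{G}{2\alpha},\quad\kappa=\frac{GS_j}{32S_T}.$$

These constants satisfy

$$\alpha rS_j=4\bar\nu,\qquad\alpha'rS_T=\bar\nu/2,\qquad\alpha'\bar\nu/2=\kappa\le G/32. \tag{8}$$

Write $x=(w,u,v,s)$ with $w\in\mathbb R^j$, and let

$$\mathcal X=[0,3r/\sqrt j]^j\times[0,5r]\times[0,r]\times[0,r].$$

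This box has diameter $R$. The constraint is $\alpha v-\alpha's=0$, so $\|A\|^2\le\frac{65}{64}\alpha^2\le L/(3j^2S_j)$.

Define affine functions

$$\ell_0=(4j+1)\delta-G(u+v+s),$$

$$\ell_i=(3j+1-i)\delta-G(\sqrt j\,w^{(i)}+v+s)\quad(1\le i\le j),\qquad\ell_{j+1}=0.$$

Let $\phi(x)=\min_{x'}\{\max_i\ell_i(x')+\frac L2\|x'-x\|^2\}$, and set $f(x)=\phi(x)+\kappa s$. The Moreau envelope $\phi$ is convex and nonnegative, and has $L$-Lipschitz gradient.

At $x^*=(3r\mathbf 1/\sqrt j,\,5r,\,0,\,0)$, every $\ell_i$ is nonpositive. Hence $f(x^*)=0$, while $f(x)\ge\kappa s\ge0$ on $\mathcal X$. So $x^*$ is optimal with multiplier $\lambda^*=0$.

Start at $w_0=0$, $u_0=0$, $s_0=r$. For general penalties take $v_0=r$. For nondecreasing penalties we may instead take the feasible value $v_0=\alpha'r/\alpha$.

**The gradient.** Let $x'$ be the minimizer defining $\phi(x)$. Then $\nabla\phi(x)=L(x-x')$ is a convex combination of the gradients of the pieces active at $x'$. In particular, $\partial_s\phi\le0$ everywhere.

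Every piece has gradient norm at most $\sqrt{3j}\,G$. Between $x$ and $x'$, each piece therefore changes by at most $3jG^2/L=3\delta/7$. A piece lying at least $\delta$ below another at $x$ thus does not contribute to $\nabla\phi(x)$. For $x\in\mathcal X$ this gives two facts.

- (F1) If $w=0$ and $u\le r$, only $\ell_0$ contributes. Indeed, $\ell_0-\ell_i\ge i\delta$ for $1\le i\le j$, and $\ell_0\ge\delta$.
- (F2) If $1\le i\le j$ and $w^{(i)}=\dots=w^{(j)}=0$, only $\ell_0,\dots,\ell_i$ can contribute. Indeed, $\ell_i-\ell_{i'}\ge\delta$ for $i<i'\le j+1$.

In both cases $\partial_v\phi=\partial_s\phi=-G$.

**The iteration.** Since $\mathcal X$ is a box, (7) acts coordinatewise. In particular,

$$v_k=\Pi_{[0,r]}\big(v_{k-1}-\eta_k[\partial_v\phi(p_k)+\alpha\nu_k]\big),$$

$$s_k=\Pi_{[0,r]}\big(s_{k-1}-\eta_k[\partial_s\phi(p_k)+\kappa-\alpha'\nu_k]\big).$$

Also $\nu_k=\sum_{i\le k}\beta_i(\alpha v_i-\alpha's_i)$. Because $v_i\ge0$ and $s_i\le r$, (8) yields

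$$\nu_k\ge\nu_{k'}-\bar\nu/2\qquad(0\le k'\le k\le T). \tag{9}$$

Let $k_0$ be the first index $k\ge0$ with $v_k\ge r/2$. Let $k_1$ be the first index with $\nu_k>\bar\nu$. Set either one to $T+1$ if no such index exists. We claim that

$$\partial_v\phi(p_k)=\partial_s\phi(p_k)=-G\qquad\text{for }1\le k<k_1. \tag{10}$$

For $k<k_1$ we have $\alpha\nu_k\le G/2$. So whenever the equalities in (10) hold at such a $k$,

$$v_k\ge\min\{r,\ v_{k-1}+\eta_kG/2\}. \tag{11}$$

*First stage: $1\le k\le k_0$ and $k<k_1$.* Assume inductively that $w_i=0$ and $u_i\le2v_i$ for all $i<k$. These iterates have $u_i<r$, so (F1) applies at $p_k$. This proves (10) at $k$, and gives $w_k=0$ and $u_k\le u_{k-1}+\eta_kG$. If $k<k_0$, then $v_k<r$, and (11) gives $u_k\le2v_k$. The induction continues.

*Second stage: $k=k_0+i<k_1$ with $1\le i\le j$.* Inductively, the $w$-parts of all earlier iterates are supported on the first $i-1$ coordinates. So (F2) applies at $p_k$. This proves (10) at $k$, and shows that $w_k$ is supported on the first $i$ coordinates. By (11), $v_k\ge r/2$.

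Suppose that $k_0+j<k_1$. We have $\sum_{i=k_0+1}^{k_0+j}\beta_i\ge S_j$, because either $k_0=0$ or the penalties are nondecreasing. Then (8) gives

$$\nu_{k_0+j}\ge\tfrac12\alpha rS_j-\tfrac12\bar\nu=\tfrac32\bar\nu,$$

contradicting the definition of $k_1$. Hence $k_1\le k_0+j$, and the two stages prove (10).

**The last coordinate never moves.** For $1\le k<k_1$, (9) gives $\nu_k\ge-\bar\nu/2$. By (8) and (10), the bracket in the $s$-update is at most $-G+2\kappa<0$. For $k_1\le k\le T$, (9) gives $\nu_k\ge\bar\nu/2$, so the bracket is at most $\kappa-\alpha'\bar\nu/2=0$.

Thus $s_k=r$ for all $k\le T$, and every output satisfies

$$f(\bar x)-f(x^*)\ge\kappa r=\frac{LR^2S_j}{8064\,j^2S_T}.$$

If $j=T$, keep the same $f$ and replace $A$ by zero. Then (F2) applies successively to all $T$ queries. Hence $\partial_sf(p_k)=\kappa-G<0$, and again $s_k=r$.

Finally, for the original $A$, $j=1$ and $v_0=r$, we have $k_0=0$ and $k_1=1$. So $|\lambda_1|>\bar\nu=R\sqrt{\beta_1L/2016}$, as claimed after Theorem 3. ∎

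### B. Proof of Lemma 2

Fix $\lambda$, and write

$$r_k=Az_k+By_k-b,\quad q_k=B(y_k-y^*),\quad\Delta_k=\|z_k-x^*\|^2,\quad\mathcal L_k=\|\lambda_k-\lambda\|^2.$$

Since $x_k-p_k=(\omega_k/\Omega_k)(z_k-z_{k-1})$, smoothness and convexity give

$$\Omega_kf(x_k)-\Omega_{k-1}f(x_{k-1})\le\omega_kf(x^*)+\omega_k\langle\nabla f(p_k),z_k-x^*\rangle+\tfrac{M_0}2\|z_k-z_{k-1}\|^2. \tag{12}$$

We have $A(z_k-x^*)=r_k-q_k$. The optimality conditions for lines 2 and 3 therefore imply

$$\langle g_k,z_k-x^*\rangle\le\langle\lambda_k-\beta_k(q_{k-1}-q_k),\,r_k-q_k\rangle+\tfrac{M}{2\omega_k}\big(\Delta_{k-1}-\Delta_k-\|z_k-z_{k-1}\|^2\big),$$

$$h(y_k)-h(y^*)\le\langle\lambda_k,q_k\rangle. \tag{13}$$

Add these inequalities and subtract $\langle\lambda,r_k\rangle$. Using $\beta_kr_k=\lambda_{k-1}-\lambda_k$, the inner products on the right become

$$\langle\lambda_k-\lambda,r_k\rangle+\beta_k\langle q_{k-1}-q_k,\,q_k-r_k\rangle=\frac{\mathcal L_{k-1}-\mathcal L_k}{2\beta_k}+\frac{\beta_k}2\big(\|q_{k-1}\|^2-\|q_k\|^2-\|r_k+q_{k-1}-q_k\|^2\big).$$

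Drop the last square, multiply by $\omega_k$, and combine with (12).

If $\sigma>0$, put $\delta_k=\nabla f(p_k)-g_k$. The remaining noise terms satisfy

$$\omega_k\langle\delta_k,z_k-x^*\rangle-\tfrac{M-M_0}2\|z_k-z_{k-1}\|^2\le\omega_k\langle\delta_k,z_{k-1}-x^*\rangle+\frac{\omega_k^2\|\delta_k\|^2}{2(M-M_0)}.$$

If $\sigma=0$, these terms vanish.

Now sum over $k$. Monotonicity of $\omega_k\beta_k$ and summation by parts give

$$\sum_k\omega_k\beta_k(\|q_{k-1}\|^2-\|q_k\|^2)\le\omega_T\beta_TD^2.$$

The $\Delta_k$ terms contribute at most $MR^2/2$. The summed inequality holds pathwise for every $\lambda$. Apply Jensen's inequality to $h$, maximize over $\|\lambda\|\le\rho$, and take expectations. The terms $\langle\delta_k,z_{k-1}-x^*\rangle$ have mean zero. Substituting the value of $M$ proves the lemma. ∎

### C. Proof of Theorem 3

Let $\chi=(L/(\beta a^2))^{1/3}$ and $j=\max\{1,\lceil\chi\rceil\}$. Then $\bar L=L/\max\{1,\chi\}$ and $\bar L/2\le L/j\le\bar L$.

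(a) If $j\le T$, Lemma 1 gives an instance with a feasible start and $\|A\|^2\le L/(3\beta j^3)\le a^2$. Its error is at least $10^{-4}LR^2/(jT)$. This is at least $10^{-4}LR^2/T^2$, and also at least $10^{-4}\bar LR^2/(2T)$.

If $j>T$, then $\chi>T$, so $\bar L/T\le L/T^2$. In that case use Lemma 1 with chain length $T$ and $A=0$.

(b) Take $\omega_k=\min\{k,j\}$. Then $\Omega_k\ge k\omega_k/2$. Consequently $M_0\le2L$ and $(\sum_k\omega_k^2)^{1/2}/\Omega_T\le2/\sqrt T$.

By Assumption 3, $h(y_k)-h(y^*)\ge\langle\lambda^*,q_k\rangle$. Together with (13), this gives $\langle\lambda_k-\lambda^*,q_k\rangle\ge0$. Take the inner product of

$$\lambda_k-\lambda^*=\lambda_{k-1}-\lambda^*-\beta A(z_k-x^*)-\beta q_k$$

with $\lambda_k-\lambda^*$. We obtain $\|\lambda_k-\lambda^*\|\le\|\lambda_{k-1}-\lambda^*\|+\beta aR$.

Thus, for $\|\lambda\|\le\rho$ and $0\le k\le j-1$,

$$\mathcal L_k\le8\rho^2+2\beta\bar LR^2.$$

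For $j=1$ this is immediate from $\lambda_0=0$. For $j>1$ it follows from $(j-1)^2\beta a^2\le\chi^2\beta a^2=\bar L$.

Summation by parts bounds the last term of Lemma 2 by

$$\frac1{2\beta}\sup_{\|\lambda\|\le\rho}\sum_{k=0}^{\omega_T-1}\mathcal L_k\le\omega_T\big(4\rho^2/\beta+\bar LR^2\big).$$

Divide by $\Omega_T\ge T\omega_T/2$, and use $L/\omega_T\le L/T+\bar L$. ∎

### D. Proof of Lemma 4

**The instance.** Put $N=2n+1$ and $\gamma=d/N$. In $\mathbb R^N$, let

$$v_i=\frac d{\sqrt N}(e_1+\dots+e_i)\quad(0\le i\le N),\qquad u=\frac1{\sqrt N}\sum_{i=1}^N(-1)^{i+1}e_i.$$

Then $\|u\|=1$. Also $\langle u,v_i\rangle$ equals $\gamma$ for odd $i$ and $0$ for even $i$. Define

$$P=\operatorname{conv}\{v_i:i\text{ odd}\},\qquad Q=\operatorname{conv}\big(\{v_i:i\text{ even}\}\cup\{v_N\}\big).$$

For an arbitrary $\tau>0$, take $\mathcal X=P/\tau$ and $\mathcal Y=Q\times[0,\gamma/2]$. Write $y=(\zeta,t)$. The constraint and the regularizer are

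$$\tau x-\zeta-tu=0,\qquad h(y)=\Lambda t,\qquad\Lambda=S_m\gamma/4.$$

The point $x^*=v_N/\tau$, $y^*=(v_N,0)$ is optimal, with value $0$ and multiplier $0$. We have $\|B(y-y^*)\|\le d+\gamma/2\le2d$. Start at $z_0=v_1/\tau$ and $y_0=(v_0,\gamma/2)$.

**Progress along the chain.** Let $E_i=\operatorname{span}\{e_1,\dots,e_i\}$. We show by induction that, for $1\le k\le n$,

$$\tau z_k\in\operatorname{conv}\{v_1,v_3,\dots,v_{2k-1}\},\qquad\zeta_k\in\operatorname{conv}\{v_0,v_2,\dots,v_{2k}\}. \tag{14}$$

As long as (14) holds, the formula $\nu_k=\sum_{i\le k}\beta_i(\tau z_i-\zeta_i-t_iu)$ shows that $-\nu_k\in E_{2k}+\mathbb R_+u$.

Restrict line 2 to the first set in (14). The gradient at the restricted minimizer lies in $E_{2k-1}+\mathbb Ru$. For odd $l>2k-1$, the vector $v_l-v_{2k-1}$ is orthogonal to this space. So the first-order condition at $v_{2k-1}$ implies the condition at $v_l$. The restricted minimizer is therefore the global minimizer, which is unique.

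Next restrict $\zeta$ in line 3 to the second set in (14). At the restricted minimizer, the gradient in $\zeta$ is

$$-\nu_{k-1}-\beta_k(\tau z_k-\zeta-tu)\in E_{2k}+\mathbb R_+u.$$

Every remaining vertex $v_l$ of $Q$ satisfies $v_l-v_{2k}\perp E_{2k}$ and $\langle u,v_l-v_{2k}\rangle\ge0$. So this minimizer is also global. It is unique, because strict convexity determines $\zeta+tu$, and then $\Lambda>0$ determines $t$. This proves (14).

**The error.** By (14), $\langle u,\tau z_k-\zeta_k-t_ku\rangle=\gamma-t_k\ge\gamma/2$ for $k\le n$. Hence $\langle u,\nu_k\rangle\ge S_k\gamma/2$.

The derivative of the line 3 objective in $t$, at its minimizer, is $\Lambda-\langle u,\nu_k\rangle$. This is negative for $m\le k\le n$, so $t_k=\gamma/2$. The same value holds at $k=0$. For these indices,

$$h(y_k)=S_m\gamma^2/8\ge S_md^2/(72n^2),$$

which proves (a).

Under the hypothesis of (b), $\langle u,\bar\zeta\rangle\le\gamma/4$ and $\bar t\le\gamma/2$. Also $\langle u,\tau\bar x\rangle=\gamma$. The residual therefore has norm at least $\gamma/4\ge d/(12n)$. ∎

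### E. Proof of Lemma 5

Let $\alpha=\min\{a,\rho/(4RS_T)\}$. Take $\mathcal X=[0,R]$, $z_0=R$, $f(x)=-\rho\alpha x/2$, and the constraint $\alpha x=0$. Then $x^*=0$, and $\lambda^*=-\rho/2$ is an optimal multiplier.

For $k\le T$ we have $\nu_k\le\alpha RS_T\le\rho/4$. So $f'+\alpha\nu_k<0$, and (7) gives $z_k=R$. Hence $\mathcal E=\rho\alpha R/2$. ∎

### F. Proof of Theorem 6

The first and third terms of (3) are Lemmas 1 and 5. If $D=0$, the second term and (4) are trivial, so assume $D>0$.

We use direct sums of instances from Lemma 4. Lines 2–4 separate over such a sum. The lemma applies to each summand, since it holds for arbitrary stepsizes. Choose the $x$-domains small enough that their product has diameter at most $R$.

For each power of two $m\le T$, take a summand with

$$n=\min\{2m-1,T\},\qquad d_m^2=288\,\epsilon\,m^2/S_m,$$

where $\epsilon$ is fixed by $\sum_m4d_m^2=D^2$. The intervals $[m,n]$ cover $1,\dots,T$. By Lemma 4(a) and nonnegativity of the other summands, $h(y_k)\ge\epsilon$ for all $0\le k\le T$. Since $h$ is linear, $\mathcal E\ge h(\bar y)\ge\epsilon$.

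For each such $m$,

$$\frac{m^2}{S_m}\le4\sum_{m/2<k\le m}\frac k{S_k}.$$

Hence $\sum_mm^2/S_m\le4H_T$, and $\epsilon\ge D^2/(4608H_T)$. This proves (3).

For (4), take two summands with $d=D/\sqrt8$, one with $n=m$ and the other with $n=T$. If $\bar y$ gives weight at least $3/4$ to $y_0,\dots,y_m$, Lemma 4(b) for the first summand gives $\mathcal E\ge\rho D/(34m)$. Otherwise, Lemma 4(a) for the second summand gives

$$\mathcal E\ge\frac14\cdot\frac{S_md^2}{72T^2}=\frac{S_mD^2}{2304\,T^2}.$$

Finally, take $\omega_k=\beta_k$ in Lemma 2. The multiplier terms telescope to at most $\rho^2/2$, which gives (5). ∎
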